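# The Limits of Near Neighbor Search via Group Testing and Mergeable Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

FLINNG uses group tests to find the nearest neighbor of a $\gamma$-stable query in time $\tilde O(N^{1/2+\gamma})$. Its tests are built in one pass and merge by bitwise OR. We determine how far such indices can be improved. Call an index *mergeable* if the indices of two datasets combine cell by cell, under associative, commutative and idempotent operations. A cell may hold any such summary of $N^{o(1)}$ bits, and queries may be adaptive and computationally unbounded. Suppose that a query reads $N^{\rho_q}$ cells and an insertion touches $N^{\rho_u}$ cells.

For strings over a fixed alphabet, where near and far pairs approach prescribed positive letter-pair frequencies, we find the exact tradeoff between $\rho_q$ and $\rho_u$. One-bit group tests attain it. For $\gamma$-stable queries, in the worst case over alphabets and known thresholds, the optimum is $\rho_q=\max\{\gamma/(1+\gamma),\,1-\rho_u/\gamma\}$. For binary Hamming similarity with thresholds above $1/2$, mergeable indices cannot match data-dependent hashing. The main tool is a noise inequality for bipartite graphs without large induced matchings.

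## 1 Introduction

A near neighbor index stores points $x_1,\dots,x_N$ so that a point similar to a query $y$ can be found quickly. On large datasets, the way the index is built matters as much as the query time. Engels, Coleman and Shrivastava [1] argue for indices that avoid clustering and graph construction. Their FLINNG index puts random groups of points into distance-sensitive Bloom filters [2] and decodes the answers as group tests.

**Mergeability:** Each bit of FLINNG is an OR over the data. Machines can therefore index overlapping shards in any order and combine the results one cell at a time. Much richer cells share this property. A cell might keep the points closest to an anchor, a priority sample of a bucket, or the linear span of its points' features over a finite field.

Such cells adapt to the data, because the set of new points that would change a cell depends on the points already stored. The query may also choose each probe from earlier answers, and it can dismiss a crowded bucket without paying for the points inside. Lower bounds for hashing allow none of this. Since data-dependent methods beat locality-sensitive hashing (LSH) [5], one might hope for a mergeable index that matches them. We show that there is none.

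### 1.1 Our Contribution

All results below concern mergeable indices with cells of $N^{o(1)}$ bits. The lower bounds count only cell accesses and already hold in dimension $O(\log N)$.

1. **An exact tradeoff (Theorems 1 and 3).** Let $P$ and $Q$ be positive distributions on pairs of letters, with equal marginals, that describe near and far pairs. As the tolerance around $P$ and $Q$ tends to zero, the achievable exponents form an explicit convex region $\mathcal R(P,Q)$. Boolean group tests attain all of it, so richer cells gain nothing in the exponent.

2. **Stable queries (Corollary 1).** In the worst case over alphabets and known constant thresholds, the optimal query exponent is $\max\{\gamma/(1+\gamma),\,1-\rho_u/\gamma\}$. The exponent $1/2+\gamma$ of [1] can thus be lowered to the LSH exponent $\gamma/(1+\gamma)$. No polynomial insertion cost lowers it further.

3. **The price of mergeability (Corollary 2).** For binary Hamming similarity with thresholds $1/2\le S_L<S_H<1$, the tradeoff has a closed form. At thresholds $0.9$ and $0.8$, insertions or queries must access $N^{4/9-o(1)}$ cells. Data-dependent hashing achieves exponent $1/3$.

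The matching algorithms use known filters. Our contribution is the lower bound for adaptive queries to general mergeable cells, and the inequality behind it (Theorem 2).

## 2 Related Work

**Hashing and Filtering:** LSH is due to Indyk and Motwani [4]. Spherical filters trade insertion time against query time [6, 7, 8], and the supermajority filters of Ahle and Knudsen [9] do so for sets. The exponents that generate $\mathcal R(P,Q)$ are those of [9], written for a general alphabet. Dubiner [11] studied related quantities when far points are independent of the query.

**Lower Bounds for Buckets:** O'Donnell, Wu and Zhou [10] proved the optimal LSH bound using far points that are correlated with the query. We use the same kind of instance. Tight bounds for filters are known for independent far points and for certain balanced cases [6, 7, 9], and Christiani [7] conjectured that his whole data-independent tradeoff is optimal. These models fix the buckets in advance and charge for every point in a visited bucket. They correspond to the easiest case of Theorem 2, in which the graph is a rectangle.

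**Cell-Probe Bounds:** The closest result is by Panigrahy, Talwar and Wieder [12]. They prove polynomial bounds, using independent random points, for dynamic structures in which no cell is read by too many queries. We make no assumption about which cells are read, and we obtain exact exponents. Brody and Larsen [14] prove polynomial bounds for other problems under non-adaptivity assumptions. Our cells resemble those of the semigroup model [13], but our decoder is unrestricted. The merge axioms are those of state-based replicated data types [15].

**Techniques:** We borrow hybrid conditioning from Csiszár and Körner [16], pinning from Montanari and from Raghavendra and Tan [17], and the Occam bound from [20]. Conditionally independent copies appear in the copy lemma of Zhang and Yeung [18], and Sağlam [19] uses a related splicing of random walks.

## 3 Background

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy and $\sigma_x,\sigma_y$ for the marginals of a law $\sigma$ on pairs.

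**Formal Problem Statement:** Points lie in $\Sigma^d$ for a fixed finite alphabet $\Sigma$. Some pairs $(x,y)$ are *near* and others are *far*. A dataset consists of $N$ items $(i,x_i)$.

- In the *membership* version, the index must answer yes if some point is near the query, and no if all points are far.
- In the *search* version, one point is near and the rest are far. The index must return the identifier of the near point.

The required success probability is $2/3$. All our bounds hold for both versions.

### 3.1 Similarities and Types

In a *threshold problem*, near means similarity at least $S_H$ and far means similarity at most $S_L$. Hamming similarity is the fraction of agreeing coordinates. A query whose two largest similarities are $s_1>s_2$ is $\gamma$-*stable* [1] if $s_1\ge s_2^{\gamma/(1+\gamma)}$.

The *type* of $(x,y)$ is the empirical distribution of its $d$ letter pairs. Throughout, $P\ne Q$ are distributions on $\Sigma^2$ with full support and the same marginals. In the $(P,Q,\tau)$ *problem*, a pair is near if its type is entrywise within $\tau$ of $P$, and far if it is within $\tau$ of $Q$. A type determines the Hamming similarity and, for binary strings, the Jaccard similarity. We also write $P,Q$ for their product measures, and $P(X),P(Y)$ for the marginal probabilities of a set $X$ of points and a set $Y$ of queries.

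For a law $\sigma$ on $\Sigma^2$, define the nonnegative quantities
$$a(\sigma)=\mathrm{KL}(\sigma\|P)-\mathrm{KL}(\sigma_y\|P_y),\qquad b(\sigma)=\mathrm{KL}(\sigma\|P)-\mathrm{KL}(\sigma_x\|P_x),$$
$$c(\sigma)=\min_{\sigma'}\mathrm{KL}(\sigma'\|Q)-\mathrm{KL}(\sigma_y\|P_y),$$
where $\sigma'$ ranges over laws with the same marginals as $\sigma$. Let $\mathcal R(P,Q)$ be the closed convex hull of the pairs that dominate $(a(\sigma)/c(\sigma),\,b(\sigma)/c(\sigma))$ for some $\sigma$ with $c(\sigma)>0$.

Call $\lambda,\kappa\ge0$ *admissible* if $c(\sigma)\le\lambda a(\sigma)+\kappa b(\sigma)$ for every $\sigma$. By convex separation, a nonnegative pair $(\rho_q,\rho_u)$ lies in $\mathcal R(P,Q)$ exactly when $\lambda\rho_q+\kappa\rho_u\ge1$ for all admissible $\lambda,\kappa$. Admissibility forces $\lambda\ge1$: fixing the letter $x$ and drawing $y\sim P(\cdot\mid x)$ gives $b=0$ and $c\ge a>0$.

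### 3.2 Mergeable Indices

**Definition 1 (Mergeable Index).** Each cell $j$ has at most $2^w$ states and an associative, commutative, idempotent operation $\vee$ with identity $\bot$. Item $(i,x)$ contributes a state $\phi_j(i,x)$, and the cell stores $\bigvee_i\phi_j(i,x_i)$. Each item contributes a state other than $\bot$ to at most $t_u$ cells. A query adaptively reads at most $t_q$ cells and may perform any computation. All of these rules may depend on a random seed that is independent of the input.

We write $s\le s'$ if $s\vee s'=s'$. A *group test* is a cell with $w=1$. The definition includes FLINNG. It also includes reservoirs like those of FLASH [3] when they are drawn by random priorities.

A pair $(\rho_q,\rho_u)\in[0,\infty)^2$ is *achievable* for a problem if, for every $\varepsilon>0$, every $d=O(\log N)$ and all large $N$, some mergeable index solves it with $t_q\le N^{\rho_q+\varepsilon}$, $t_u\le N^{\rho_u+\varepsilon}$ and $w\le N^\varepsilon$.

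## 4 Algorithm

Any random family of filters $X_j\times Y_j$ can be implemented with group tests. Encode each item by $\ell=O(d+\log N)$ bits.

**Index Construction:** For each $j$ and each bit string $z$ of length at most $\ell$, store one test. It records whether some item with $x_i\in X_j$ has an encoding that begins with $z$.

**Index Query:** For each $j$ with $y\in Y_j$, list the items in $X_j$ by depth-first search on $z$. Return the first item that is not far from $y$. Answer no if there is none.

**Lemma 1.** Let $U,T\ge1$. Suppose that each near pair $(x,y)$ lies in some filter with probability at least $0.9$, and that in expectation $x$ lies in at most $U$ sets $X_j$ and $y$ in at most $T$ sets $Y_j$. Suppose that each far pair lies in at most $T/N$ filters in expectation. Then group tests solve the problem with $t_u=O(U\ell)$ and $t_q=O(T\ell)$.

**Theorem 1.** Let $(\rho_q,\rho_u)\in\mathcal R(P,Q)$ and $\varepsilon>0$. For small enough $\tau$, any $d=N^{o(1)}$ and large $N$, group tests solve the $(P,Q,\tau)$ problem with $t_q\le N^{\rho_q+\varepsilon}$ and $t_u\le N^{\rho_u+\varepsilon}$.

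## 5 Theory

*Proof Sketch:* Complete proofs are in the supplementary materials. Surround each query with its own random far points. For a given cell, join $x$ to $y$ if query $y$ reads the cell and inserting $x$ would change it. A fast index has a cell whose graph strongly favors near pairs over far pairs.

This graph need not be a rectangle, but it has no large induced matching. Two random edges can therefore exchange endpoints and remain in the graph with noticeable probability. A constant number of such exchanges turns near statistics into far statistics on a block of nearly independent coordinates. We process the blocks in turn and conclude that the graph separates near from far no better than a filter does.

### 5.1 From Cells to Graphs

**Definition 2 (Width).** A set $R\subseteq\Sigma^d\times\Sigma^d$ has *width at most* $w$ if, for any pairs $(x^1,y^1),\dots,(x^{w+1},y^{w+1})$ in $R$, there are $s\ne t$ with $(x^s,y^t)\in R$. We write $W=w(w+1)$.

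**Lemma 2.** Let $d\ge K_0\log N$ for a large constant $K_0=K_0(\tau,\Sigma)$, and let $N$ be large. Suppose that a mergeable index solves the $(P,Q,\tau)$ problem with $w\ge\log(Nt_u)$ and $wt_q\le N/12$. Then there are sets $X,Y$ and a nonempty $R\subseteq X\times Y$ of width at most $w$ with
$$P(Y)\le15t_qP(R),\qquad P(X)\le15t_uP(R),\qquad Q(R)\le\frac{45wt_q}{N}P(R).$$

### 5.2 Bounding the Power of a Cell

**Definition 3 (Crossover).** Let $(u,v)$ have law $\sigma$, and let $z$ be jointly distributed with it. Draw $z$, and then draw two conditionally independent copies $(u^1,v^1)$ and $(u^2,v^2)$. The law of $(u^1,v^2)$ is a *crossover* of $\sigma$.

Crossovers preserve both marginals. Taking $z=(u,v)$ leaves $\sigma$ unchanged.

**Lemma 3.** For every $\eta>0$ there is $L=L(\eta,Q)$ such that any law $\sigma$ on $\Sigma^2$ can be turned by $L$ crossovers into a law $\sigma'$ with $\mathrm{KL}(\sigma'\|Q)-\mathrm{KL}(\sigma_y\|P_y)\le c(\sigma)+\eta$.

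The next lemma is the main step. It bounds the loss from resampling one block. The *total correlation* $\mathrm{TC}$ of a random sequence of letter pairs is the relative entropy between its law and the product of the laws of those pairs.

**Lemma 4.** Let $u,v$ range over $\Sigma^n$, let $v'$ range over a finite set, and put $\mathbf v=(v,v')$. Let $F(u,\mathbf v)$ take values in $\{0\}\cup[e^{-T},1]$. Assume that any $w+1$ pairs $(u^s,\mathbf v^s)$ satisfy
$$\max_{s\ne t}F(u^s,\mathbf v^t)\ge\frac1W\min_sF(u^s,\mathbf v^s).\tag{1}$$
Put $\bar F(\mathbf v)=\sum_uQ(u\mid v)F(u,\mathbf v)$. Let $(u,\mathbf v)$ be random with $F(u,\mathbf v)>0$, and let $\sigma_i$ be the law of $(u_i,v_i)$. Then for every $\eta>0$,
$$\mathbb E\log\frac{F(u,\mathbf v)}{\bar F(\mathbf v)}\le\sum_{i=1}^nc(\sigma_i)+3\eta n+K_1\big(\mathrm{TC}(u,v)+\log(W(T+2))\big),$$
where $K_1$ depends only on $\eta$ and $Q$.

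**Lemma 5.** For every $\delta>0$ there is $M=M(\delta,\Sigma)$ with the following property. For any random pair $(x,y)$ in any dimension $d$, the coordinates can be partitioned into $J,I_1,\dots,I_m$, with $m\le M$ and $|J|\le\delta d$, so that
$$\sum_{k=1}^m\mathbb E\,\mathrm{TC}(x_{I_k},y_{I_k}\mid V_k)\le\delta d,\qquad\text{where }V_k=(x_J,\,y_J,\,y_{I_{<k}},\,x_{I_{>k}}).$$

**Theorem 2.** Let $\lambda,\kappa$ be admissible and $\eta>0$. There is $K_2=K_2(\eta,Q)$ such that, in every dimension $d$, every nonempty $R\subseteq X\times Y$ of width at most $w$ satisfies
$$\frac{P(R)}{Q(R)}\le e^{\eta d}(2wd)^{K_2}\left(\frac{P(Y)}{P(R)}\right)^{\lambda-1}\left(\frac{P(X)}{P(R)}\right)^{\kappa}.$$

### 5.3 Query Time Analysis

**Theorem 3 (Main Theorem).** Let $P\ne Q$ have full support and equal marginals, let $\lambda,\kappa$ be admissible, and let $\tau,\varepsilon>0$. There is a constant $K$ such that, for large $N$ and all $d\ge K\log N$, every mergeable index for the $(P,Q,\tau)$ problem with $w\ge\log(Nt_u)$ satisfies
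$$t_q^{\lambda}\,t_u^{\kappa}\,w^K\ge N^{1-\varepsilon}.$$
In particular, every achievable pair lies in $\mathcal R(P,Q)$.

We evaluate this bound for two families of threshold problems.

**Corollary 1 (Stable Queries).** Fix $\gamma>0$. A pair $(\rho_q,\rho_u)$ is achievable for Hamming similarity over every finite alphabet, at all thresholds $0<S_L<1$ and $S_H=S_L^{\gamma/(1+\gamma)}$, if and only if
$$\rho_q\ge\max\left\{\frac{\gamma}{1+\gamma},\ 1-\frac{\rho_u}{\gamma}\right\}.$$

Every search instance at these thresholds has a $\gamma$-stable query, so the lower bound applies to the problem solved in [1].

**Corollary 2 (Binary Strings).** Let $1/2\le S_L<S_H<1$ and $\rho=\frac{(1-S_H)S_L}{S_H(1-S_L)}$. A pair $(\rho_q,\rho_u)$ is achievable for binary Hamming similarity at these thresholds if and only if
$$(1+\rho)\sqrt{\rho_q}+(1-\rho)\sqrt{\rho_u}\ge2\sqrt\rho.\tag{2}$$

The balanced exponent is therefore $\rho$. Data-dependent hashing [5] has exponent $(1-S_H)/(1+S_H-2S_L)$ for both query time and construction time per point. This is strictly smaller whenever $S_L>1/2$.

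## 6 Discussion

The framework of [1] leaves the tests open to choice. Our results show that, among mergeable cells of subpolynomial size, no choice of cell or decoder improves on the exponents of Boolean tests over good filters. Some dependence on $w$ is necessary, since one very large cell can store the whole dataset.

**Limitations:** Exact counters and linear sketches are not idempotent, so they are not covered. Neither are summaries that depend on the order of merging. We bound the cells touched by an insertion, not the total memory. The constant $K$ is very large, so the results are asymptotic. For Jaccard similarity, we prove tightness only for prescribed types.

# Supplementary Materials

## A Proofs

Let $\Lambda$ be the maximum of $\log(1/Q(x\mid y))$ over single letters. We use the Donsker–Varadhan inequality $\mathbb E_\sigma f\le\mathrm{KL}(\sigma\|\nu)+\log\mathbb E_\nu e^f$.

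### A.1 The Algorithm

**Proof of Lemma 1.** Drop any item that lies in more than $20U$ sets $X_j$. Answer no once the number of visited filters plus listed far items exceeds $40T$. Each visit or listed item costs $O(\ell)$ probes, and a far item is never returned. If a near point exists, Markov's inequality bounds the failure probability by $0.1+0.05+0.05$. ∎

**Proof of Theorem 1.** Up to an arbitrarily small error, $(\rho_q,\rho_u)$ dominates a finite convex combination $\sum_r\theta_r(a_r/c_r,\,b_r/c_r)$, where $a_r=a(\sigma_r)$ and so on. Put $k_r=\lceil\theta_r\log N/c_r\rceil$ and round $\sigma_r$ to a type with denominator $k_r$. By continuity, this changes $a_r,b_r,c_r$ by $o(1)$.

To draw a filter, sample $k_r$ coordinates with replacement for each $r$. Let $X$ contain the strings whose $r$th sample has empirical law $(\sigma_r)_x$ for every $r$. Define $Y$ in the same way from $(\sigma_r)_y$.

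Put $A=\sum_rk_r\mathrm{KL}(\sigma_r\|P)$. Since $P$ and $Q$ have full support, the method of types gives the following estimates up to factors $N^{O(\tau)+o(1)}$.

- A near pair $(x,y)$ lies in $X\times Y$ with probability at least $e^{-A}$.
- For that pair, $\Pr[x\in X]\le e^{-A+\sum k_rb_r}$ and $\Pr[y\in Y]\le e^{-A+\sum k_ra_r}$.
- A far pair lies in $X\times Y$ with probability at most $e^{-A+\sum k_r(a_r-c_r)}$.

We have $\sum_rk_rc_r\ge(1-o(1))\log N$. Draw $e^AN^{O(\tau)+o(1)}$ independent filters and apply Lemma 1. ∎

### A.2 From Cells to Graphs

**Proof of Lemma 2.** Call a list of states *independent* if none of them is at most the join of the others. Distinct sublists of an independent list have distinct joins. Such a list therefore has length at most $w$.

**The Instance:** For every $y$, draw a dataset $D_y$ of $N$ independent points from $Q(\cdot\mid y)$. Also draw the seed and a uniform identifier $i^*$. Let $s_j(y)$ be the content of cell $j$ on $D_y$. Let $Y_j$ be the set of queries $y$ that read cell $j$ when run on $D_y$. Define
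$$X_j=\{x:\phi_j(i^*,x)\ne\bot\},\qquad R_j=\{(x,y):y\in Y_j,\ \phi_j(i^*,x)\not\le s_j(y)\}.$$
Then $R_j\subseteq X_j\times Y_j$, $\sum_jP(X_j)\le t_u$ and $\sum_jP(Y_j)\le t_q$.

Suppose that pairs $(x^r,y^r)\in R_j$ have no cross pair in $R_j$. Then $s_j(y^t)$ lies above $\phi_j(i^*,x^r)$ for every $r\ne t$, but not for $r=t$. So the states $\phi_j(i^*,x^r)$ are independent, and $R_j$ has width at most $w$.

**Near Pairs:** Draw $(x^*,y)\sim P$, and form $D'$ from $D_y$ by replacing point $i^*$ with $x^*$. By Hoeffding's inequality, with probability $1-o(1)$ the point $x^*$ is near and all of $D_y$ is far. The runs on $D_y$ and $D'$ must therefore differ with probability at least $1/3-o(1)$. For the search version, this holds because the run on $D_y$ outputs $i^*$ with probability at most $1/N$.

If the runs differ, some cell $j$ read on $D_y$ has a different content on $D'$. Then either $(x^*,y)\in R_j$, or deleting item $i^*$ from $D_y$ changes the cell. The items whose deletion changes a given cell contribute independent states, so there are at most $w$ of them. The second case thus has probability at most $wt_q/N\le1/12$. Hence
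$$\mathbb E\sum_jP(R_j)\ge1/5.$$

**Far Pairs:** Fix $y$ and the seed. For a state $s$, let
$$u_j(s)=\frac1N\sum_{i=1}^N\Pr_{x\sim Q(\cdot\mid y)}[\phi_j(i,x)\not\le s].$$
The cell can equal $s$ only if every contribution is at most $s$. Therefore $\Pr[s_j(y)=s]\le e^{-Nu_j(s)}$. Also $u_j(s)\le u_j(\bot)$ and $\sum_ju_j(\bot)\le t_u$.

Consider the sum of $u_j(s_j(y))$ over the cells that are read. Terms of size at most $2w/N$ total at most $2wt_q/N$. By a union bound over states, the larger terms have expected total at most $t_u2^we^{-2w}\le1/N$. Since $i^*$ is independent of the run on $D_y$,
$$\mathbb E\sum_jQ(R_j)\le3wt_q/N.$$

**Choosing a Cell:** Together these bounds give
$$\mathbb E\sum_j\left[\frac{P(Y_j)}{t_q}+\frac{P(X_j)}{t_u}+\frac{NQ(R_j)}{3wt_q}\right]\le3\le15\,\mathbb E\sum_jP(R_j).$$
For some outcome and some $j$ with $R_j\ne\emptyset$, the bracket is at most $15P(R_j)$. ∎

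### A.3 Bounding the Power of a Cell

**Proof of Lemma 3.** A crossover with constant $z$ gives $\sigma^0=\sigma_x\otimes\sigma_y$. Let $\sigma^*$ attain the minimum in $c(\sigma)$, and fix a small $\epsilon>0$. We first approximate $\sigma^*$ by a law of bounded density with respect to $\sigma^0$.

Put $\hat\sigma=(1-\epsilon)\min\{\sigma^*,\sigma^0/\epsilon\}$. Entrywise we have $(\sigma^*)^2\le\sigma^0$, so the minimum alters only entries with $\sigma^*<\epsilon$. The missing mass $m$ of $\hat\sigma$ thus satisfies $\epsilon\le m\le(|\Sigma|^2+1)\epsilon$. The law
$$\sigma^1=\hat\sigma+\frac1m(\sigma_x-\hat\sigma_x)\otimes(\sigma_y-\hat\sigma_y)$$
has the marginals of $\sigma$, lies within $O(\epsilon)$ of $\sigma^*$, and satisfies $\sigma^1\le2\sigma^0/\epsilon$.

It follows that $\chi=(1+\epsilon/2)\sigma^0-(\epsilon/2)\sigma^1$ is a probability law with the same marginals, and $\chi\le2\sigma^0$. For $0\le t\le1-\epsilon$, the law $\sigma^t=(1-t)\sigma^0+t\sigma^1$ therefore contains $\chi$ as a mixture component of weight $\epsilon/2$. Let $z$ be a blank symbol on this component, and let $z$ reveal the pair otherwise. This crossover replaces the component $\chi$ by $\sigma^0$, which turns $\sigma^t$ into $\sigma^{t+\epsilon^2/4}$.

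After $O(\epsilon^{-2})$ steps we are within $O(\epsilon)$ of $\sigma^*$. Uniform continuity of $\mathrm{KL}(\cdot\|Q)$ lets us choose $\epsilon$ from $\eta$ and $Q$ alone. ∎

**Proof of Lemma 4.** Put $C=\sum_ic(\sigma_i)$ and $\nu=\bigotimes_i\sigma_i$. Let $\mathcal B$ be the set of pairs $(u,v)$ for which some $v'$ gives
$$F(u,\mathbf v)>e^{C+3\eta n}\bar F(\mathbf v).$$
We will show that $\nu(\mathcal B)$ is exponentially small.

**Fixing a Level:** Attach such a $v'$ to each pair in $\mathcal B$, and an arbitrary $v'$ to every other pair. This extends $\nu$ to a law $\nu_0$ on $(u,\mathbf v)$. The positive values of $F$ fall into at most $T+1$ intervals $(\varphi,e\varphi]$. Choose the interval that carries the most mass from $\mathcal B$, and define
$$E_l=\left\{(u,\mathbf v):\ F(u,\mathbf v)\ge\varphi W^{-l},\quad\bar F(\mathbf v)\le\varphi e^{1-C-3\eta n}\right\}.$$
Then $\nu_0(E_0)\ge\nu(\mathcal B)/(T+1)$.

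**One Crossover:** Let $\nu_{l+1}$ be a crossover of a law $\nu_l$ on $(u,\mathbf v)$. Given $z$, draw $w+1$ independent copies conditioned on $E_l$. By (1), one of the $W$ cross pairs lies in $E_{l+1}$. By symmetry, a specified cross pair does so with probability at least $1/W$. Hence
$$\nu_{l+1}(E_{l+1})\ge\frac{\mathbb E_z\,\nu_l(E_l\mid z)^2}{W}\ge\frac{\nu_l(E_l)^2}{W}.$$
By induction, any sequence of crossovers starting from $\nu_0$ satisfies
$$\nu_l(E_l)/W\ge\big(\nu_0(E_0)/W\big)^{2^l}.\tag{3}$$

**Reaching Far Statistics:** Apply the $L$ crossovers of Lemma 3 to all coordinates at once. In each step, generate every $z_i$ from $(u_i,v_i)$ with fresh randomness, and let $v'$ travel with $v$. The law of $(u,v)$ remains a product and ends as $\nu'=\bigotimes_i\sigma_i'$.

Now perform one more crossover, with $z=v$. Under the resulting law $\nu_{L+1}$, the pair $(u,v)$ still has law $\nu'$, and $u$ is independent of $v'$ given $v$.

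Let $G=\log(\nu'(u\mid v)/Q(u\mid v))$. By Lemma 3, its mean is at most $C+\eta n$. It is a sum of $n$ independent terms. Each term is at most $\Lambda$, has nonnegative mean, and has second moment bounded in terms of $Q$, because $p\log^2p$ is bounded on $[0,1]$. The one-sided Bernstein inequality gives
$$\nu'(G>C+2\eta n)\le e^{-\xi n}$$
for some $\xi=\xi(\eta,Q)\in(0,\eta]$.

Fix any $\mathbf v$ that satisfies the second condition in $E_{L+1}$. Given $\mathbf v$, the probability that $E_{L+1}$ holds and $G\le C+2\eta n$ is at most
$$e^{C+2\eta n}\Pr_{u\sim Q(\cdot\mid v)}\big[F(u,\mathbf v)\ge\varphi W^{-L-1}\big]\le e^{C+2\eta n}\frac{W^{L+1}\bar F(\mathbf v)}{\varphi}\le W^{L+1}e^{1-\eta n}.$$
Thus $\nu_{L+1}(E_{L+1})\le4W^{L+1}e^{-\xi n}$. With $\xi'=\xi/2^{L+1}$, inequality (3) gives
$$\nu(\mathcal B)\le2(T+1)W^2e^{-\xi'n}.$$

**Changing Measure:** Return to the given law of $(u,\mathbf v)$. Donsker–Varadhan with $f=\xi'n\mathbf 1_{\mathcal B}$ yields
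$$\xi'n\Pr[\mathcal B]\le\mathrm{TC}(u,v)+\log\big(1+2(T+1)W^2\big).$$
Outside $\mathcal B$ we have $\log(F/\bar F)\le C+3\eta n$. Everywhere we have $\log(F/\bar F)\le\Lambda n$. The expectation is therefore at most $C+3\eta n+\Lambda n\Pr[\mathcal B]$, which proves the lemma. ∎

**Proof of Lemma 5.** Let $H_0=2\log|\Sigma|$ and fix an integer $g\ge3$. If $d<g^{g+1}$, take $J=\emptyset$ and singleton blocks. Otherwise, for $1\le s\le g+1$, set
$$n_s=g^{g+1-s}\lfloor d/g^{g+1}\rfloor,\qquad r_s=n_1+\dots+n_{s-1}.$$
Then $n_1\le d/g$ and $r_s+n_s\le2n_1$.

Take integers $0\le p\le d-2n_1$, $r\ge0$ and $n\ge1$ with $r+n\le2n_1$. Order the coordinates at random and cut them into segments of lengths $r$, $p$, $n$ and $d-r-p-n$. Reveal both strings on the first segment, only $y$ on the second, nothing on the third, and only $x$ on the fourth.

Let $h_p(r,n)\in[0,H_0]$ be the conditional entropy of one letter pair in the third segment, averaged over orders. Conditioning reduces entropy, so $h_p$ is nonincreasing in $r$ and nondecreasing in $n$. By the chain rule, the average conditional total correlation of the third segment is
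$$\Delta_p(r,n)=\sum_{j=0}^{n-1}\big[h_p(r,n)-h_p(r+j,n-j)\big].$$
For $j\le n_s-n_{s+1}$, monotonicity gives $h_p(r_s+j,n_s-j)\ge h_p(r_{s+1},n_{s+1})$. There are fewer than $n_s/g$ other terms, so
$$\frac{\Delta_p(r_s,n_s)}{n_s}\le h_p(r_s,n_s)-h_p(r_{s+1},n_{s+1})+\frac{H_0}{g}.$$
The right side sums to at most $2H_0$ over $s=1,\dots,g$. Hence some $s$ has $\sum_p\Delta_p(r_s,n_s)/n_s\le2H_0d/g$. For some residue class of $p$ modulo $n_s$, the sum of $\Delta_p(r_s,n_s)$ over that class is then at most $2H_0d/g$. Fix an order that does no worse than this average.

Let $J$ be the first $r_s$ coordinates. The third segments for the chosen values of $p$ are consecutive, and we take them as blocks. The coordinates left over at the two ends form two further blocks, of total size at most $3n_1$. The total correlations sum to at most $5H_0d/g$. Also $|J|\le2d/g$, and there are at most $2g^{g+1}+2$ blocks. Take $g$ large. ∎

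**Proof of Theorem 2.** Let $\pi$ be $P$ conditioned on $R$, and draw $(x,y)\sim\pi$. Take $K_1$ from Lemma 4 with $\eta/6$ in place of $\eta$. Apply Lemma 5 with $\delta=\eta/(2K_1+2\Lambda)$.

Let $f_k(x,y)$ be the probability that the pair lies in $R$ after $x$ is resampled from $Q(\cdot\mid y)$ on $I_1\cup\dots\cup I_k$. On $R$ we have $f_0=1$ and $f_k>0$. Every positive value of $f_k$ is at least $e^{-\Lambda d}$.

**One Block:** Fix $V_k$, and put $u=x_{I_k}$, $v=y_{I_k}$ and $v'=y_{I_{>k}}$. Then $f_{k-1}$ is a function $F(u,\mathbf v)$, and $f_k=\bar F(\mathbf v)$.

To check (1), take $w+1$ pairs $(u^s,\mathbf v^s)$ on which $F$ is positive. The law of the resampled part $x_{I_{<k}}$ depends only on $V_k$, so it is the same for all of them. For each $s$, draw this part conditioned on the completed pair $(x^s,y^s)$ lying in $R$. By the width bound, some fixed $s\ne t$ has $(x^s,y^t)\in R$ with probability at least $1/W$. That probability is at most $F(u^s,\mathbf v^t)/F(u^s,\mathbf v^s)$, which gives (1).

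**Summing over Blocks:** For $i\in I_k$, let $\sigma_i$ be the law of $(x_i,y_i)$ given $V_k$. Apply Lemma 4, average over $V_k$ and sum over $k$. The left sides telescope. Since $Q(R\mid y)\ge e^{-\Lambda|J|}f_m(x,y)$, we obtain
$$\mathbb E\log\frac1{Q(R\mid y)}\le\sum_{i\notin J}\mathbb E\,c(\sigma_i)+\eta d+K_2\log(2wd).\tag{4}$$

Put $A=\mathrm{KL}(\pi\|P)-\mathrm{KL}(\pi_y\|P_y)$ and $B=\mathrm{KL}(\pi\|P)-\mathrm{KL}(\pi_x\|P_x)$. Expand $A$ by the chain rule in the order $J,I_m,\dots,I_1$:
$$A=\sum_i\left[\mathbb E\log\frac1{P(x_i\mid y_i)}-H(x_i\mid y,\text{ earlier letters of }x)\right].$$
Every term is nonnegative. For $i\in I_k$, the conditioning includes $(y_i,V_k)$, so the term is at least $\mathbb E\,a(\sigma_i)$. Hence $\sum_{i\notin J}\mathbb E\,a(\sigma_i)\le A$. Expanding $B$ in the order $J,I_1,\dots,I_m$ gives $\sum_{i\notin J}\mathbb E\,b(\sigma_i)\le B$ in the same way. By admissibility, the sum in (4) is at most $\lambda A+\kappa B$.

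Since $Q_y=P_y$, Jensen's inequality gives
$$\log\frac1{Q(R)}\le\mathrm{KL}(\pi_y\|P_y)+\mathbb E\log\frac1{Q(R\mid y)}.$$
Here $\mathrm{KL}(\pi_y\|P_y)=\log(1/P(R))-A$. Therefore
$$\log\frac{P(R)}{Q(R)}\le(\lambda-1)A+\kappa B+\eta d+K_2\log(2wd).$$
Because $\pi_y$ is supported on $Y$, we have $A\le\log(P(Y)/P(R))$. Likewise $B\le\log(P(X)/P(R))$. Since $\lambda\ge1$, the theorem follows. ∎

### A.4 Query Time Analysis

**Proof of Theorem 3.** If $wt_q>N/12$, the claim follows from $\lambda\ge1$. Otherwise let $d_0=\lceil K_0\log N\rceil$, where $K_0$ is the constant of Lemma 2 for tolerance $\tau/2$.

Map $\Sigma^{d_0}$ into $\Sigma^d$ by repeating each string $\lfloor d/d_0\rfloor$ times and padding with a fixed letter. Types change by at most $d_0/d$, which is at most $\tau/2$ for large $K$. We thus obtain an index for the $(P,Q,\tau/2)$ problem in dimension $d_0$. Lemma 2 and Theorem 2, with $\eta=\varepsilon/(2K_0)$, give
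$$\frac N{45wt_q}\le O(N^{\varepsilon/2})\,(2wd_0)^{K_2}(15t_q)^{\lambda-1}(15t_u)^\kappa.$$
This proves the inequality for $K\ge K_2+1$ and large $N$. An achievable pair must then satisfy $\lambda\rho_q+\kappa\rho_u\ge1$ for all admissible $\lambda,\kappa$, so it lies in $\mathcal R(P,Q)$. ∎

**Proof of Corollary 1.** Put $\rho=\gamma/(1+\gamma)$.

**Upper Bound:** We may assume $\rho_u\le\rho$. Concatenate $L$ coordinate-sampling hashes, where $S_H^{-L}=\Theta(N^{\rho_u})$, and use $O(N^{\rho_u})$ tables. Each bucket is a filter. A far pair has $O(N^{\rho_u-\rho_u/\rho})=O(N^{-\rho_u/\gamma})$ expected collisions. Apply Lemma 1.

**Lower Bound:** Let $|\Sigma|=k$ and $s=k^{-\rho}$. Under $Q$, the two letters are independent and uniform. Under $P$, they equal one uniform letter with probability $s$ and follow $Q$ otherwise. The agreement probabilities are $1/k$ under $Q$ and more than $(1/k)^\rho$ under $P$. For $S_L$ slightly above $1/k$ and small $\tau$, the threshold problem therefore contains the $(P,Q,\tau)$ problem. Note that $c(\sigma)=\mathrm{KL}(\sigma_x\|P_x)$.

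Fix $0<r<\rho$ and $0<\theta<1-r$. Put $p=1/(r+\theta)$ and $q=1/\theta$. We claim that, for large $k$, the operator $\mathcal Tf=sf+(1-s)\mathbb Ef$ satisfies $\|\mathcal Tf\|_q\le\|f\|_p$ for all $f\ge0$. Sharper forms of this fact appear in [21].

Normalize $f=1+h$ with $\mathbb Eh=0$. The function $\Phi_p(h)=(1+h)^p-1-ph$ has order $h^2$ on $[-1,1]$ and order $h^p$ on $[1,\infty)$. Let $m=\mathbb E\Phi_p(h)$, so that $\|f\|_p^p=1+m$ and $h\le(k(1+m))^{1/p}$. There are two cases.

- If $sh\le1$, then $\Phi_q(sh)\le O(s^{\min(p,2)})\,\Phi_p(h)$.
- If $sh>1$, then $\Phi_q(sh)\le O((sk^r)^q)\,(1+m)^{q/p-1}\Phi_p(h)$.

Both $O(\cdot)$ factors tend to zero as $k$ grows. For large $k$, we get $\|\mathcal Tf\|_q^q\le1+m(1+m)^{q/p-1}\le(1+m)^{q/p}$, as claimed.

Now take $f=(k\sigma_x)^{r+\theta}$ and $g=(k\sigma_y)^{1-\theta}$. The claim and Hölder's inequality give $\mathbb E_P[f(x)g(y)]\le1$. By Donsker–Varadhan,
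$$(r+\theta)\mathrm{KL}(\sigma_x\|P_x)+(1-\theta)\mathrm{KL}(\sigma_y\|P_y)\le\mathrm{KL}(\sigma\|P).$$
This says that $rc\le(1-\theta)a+\theta b$. Theorem 3 now gives $(1-\theta)\rho_q+\theta\rho_u\ge r$. Let $r\to\rho$. The limits $\theta\to0$ and $\theta\to1-\rho$ give the two bounds. ∎

**Proof of Corollary 2.** Use letters $\pm1$ and let $P_t(x,y)=(1+txy)/4$. For $\alpha=2S_H-1$ and $\beta=2S_L-1$, we have $\rho=\frac{(1-\alpha)(1+\beta)}{(1+\alpha)(1-\beta)}$.

**Upper Bound:** We use the spherical filters of [6, 7, 8]. Set
$$u=\frac{\sqrt{\rho_q}+\alpha\sqrt{\rho_u}}{\sqrt{1-\alpha^2}},\qquad v=\frac{\sqrt{\rho_u}+\alpha\sqrt{\rho_q}}{\sqrt{1-\alpha^2}}.$$
For a standard Gaussian vector $g$, let $X=\{x:\langle g,x\rangle\ge u\sqrt{2d\log N}\}$, and define $Y$ with $v$ in place of $u$. A string lies in these sets with probabilities at most $N^{-u^2}$ and $N^{-v^2}$.

The probability that a pair of correlation $t$ lies in $X\times Y$ increases with $t$, by Slepian's inequality. For $0\le t\le\alpha$, we have $u\ge tv$ and $v\ge tu$, so this probability is $N^{-E(t)+o(1)}$ with $E(t)=v^2+(u-tv)^2/(1-t^2)$. Now $E(\alpha)=v^2+\rho_q=u^2+\rho_u$, and (2) is equivalent to $E(\beta)\ge v^2+1$. Apply Lemma 1 with $N^{E(\alpha)+o(1)}$ filters.

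**Lower Bound:** We show that every point of $\mathcal R(P_\alpha,P_\beta)$ satisfies (2), for all $-1<\beta<\alpha<1$. The corollary then follows from Theorem 3 by letting $\alpha\downarrow2S_H-1$ and $\beta\uparrow2S_L-1$. The set defined by (2) is closed, convex and upward closed. It therefore suffices to prove that every $\sigma$ satisfies
$$2\sqrt{\rho\,c(\sigma)}\le(1+\rho)\sqrt{a(\sigma)}+(1-\rho)\sqrt{b(\sigma)}.\tag{5}$$

Let $C(t)$ be the minimum of $\mathrm{KL}(\sigma'\|P_t)$ over laws with the marginals of $\sigma$. Put $a_t=C(t)-\mathrm{KL}(\sigma_y\|P_y)$ and $b_t=C(t)-\mathrm{KL}(\sigma_x\|P_x)$. Then $a_\beta=c(\sigma)$, $a_\alpha\le a(\sigma)$ and $b_\alpha\le b(\sigma)$.

The minimizer has the form $(1+ux)(1+vy)P_t(x,y)/m$, with $u,v\in[-1,1]$ and $m=1+tuv$. This follows from the first-order condition, and it is immediate if a marginal is a point mass. The function $C$ is Lipschitz on $[\beta,\alpha]$. By the envelope theorem, almost everywhere
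$$-C'(t)=\frac{\mathbb E[xy]-t}{1-t^2}=\frac{uv}{m}.$$

We claim that $-(1-t^2)C'(t)\le2\sqrt{a_tb_t}$. We may assume that $r=uv>0$. Let $Z$ have the triangular density $k(z)=\min\{\frac{1+z}{1+t},\frac{1-z}{1-t}\}$ on $[-1,1]$. If $x\in\{\pm1\}$ has mean $t$, Taylor's formula gives $\mathbb E\psi(x)-\psi(t)=\frac{1-t^2}2\mathbb E\psi''(Z)$. With $\psi(z)=(1+uz)\log(1+uz)$, this yields
$$m\,a_t=\mathbb E_{P_t}\big[(1+vy)(\psi(x)-\psi(ty))\big]=\frac{(1-t^2)u^2}{2}\,\mathbb E\frac{1-rZ}{1-u^2Z^2}.$$
The formula for $b_t$ has $v$ in place of $u$. By Cauchy–Schwarz and $(1-u^2Z^2)(1-v^2Z^2)\le(1-rZ^2)^2$,
$$2m\sqrt{a_tb_t}\ge(1-t^2)\,r\,\mathbb E\frac{1-rZ}{1-rZ^2}.$$
The last expectation equals
$$1+r\int_0^1\frac{z(1-z^2)}{1-rz^2}\left[\frac{k(-z)}{1-z}-\frac{k(z)}{1+z}\right]dz.$$
This is at least $1$ because $k(z)/(1+z)$ is nonincreasing. The claim follows.

Finally, put $\theta=\operatorname{artanh}t-\operatorname{artanh}\beta$. The claim says that $da_t/d\theta=db_t/d\theta\ge-2\sqrt{a_tb_t}$. Differentiation then shows that, for every $\zeta>0$,
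$$\sqrt{a_t+\zeta}\,\cosh\theta+\sqrt{b_t+\zeta}\,\sinh\theta$$
is nondecreasing on $[\beta,\alpha]$. At $t=\beta$ it equals $\sqrt{c(\sigma)+\zeta}$, and at $t=\alpha$ we have $e^\theta=\rho^{-1/2}$. Letting $\zeta\to0$ proves (5). ∎
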